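\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def \G {\Gamma}
\def \E {{\bf E}\,}
\def \P {{\bf P}}
\def \Tr {{\mathrm{Tr}\,}}
\def \bR {{\mathbb R}}
\def \CN {{\cal N}}
\def \CT {{\cal T}}
\def \Th {\Theta}
\def \d {\delta}
\def \l {\lambda}
\def \s {\sigma}

\begin{document}

\title{A Short Proof of the Moment Recurrence for Ihara Zeta Function Matrices
of Long-Range Percolation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrices $u^2B-uA$, $u\in\bR$, that enter the determinant formula
for the Ihara zeta function. Here $A$ and $B$ are the adjacency and degree
matrices of a random graph on $N$ consecutive integers, in which distinct sites
$x,y$ are joined independently with probability $R^{-1}\phi((x-y)/R)$. The
profile $0<\phi<1$ is continuous, even, integrable and non-increasing on the
positive half-line. Khorunzhiy proved that the averaged spectral moments converge
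as $N,R\to\infty$, $R=o(N)$, and described the limits by a recurrence with a
five-fold sum.

We give a short self-contained proof of this theorem. One application of
dominated convergence transfers the problem to the Poisson Galton--Watson tree.
There the unknowns of the recurrence are the coefficients of the moments of one
compound Poisson power series, and the recurrence follows from the binomial formula.
\end{abstract}

\section{Introduction: Ihara zeta function and sparse random graphs}

The Ihara zeta function of a finite graph $\G=(V,E)$ is the product
$Z_\G(u)=\prod_{[C]}(1-u^{|C|})^{-1}$, where $|u|$ is small and $[C]$ runs over the
primitive closed paths without backtracking or tails, taken up to cyclic shifts.
By the theorem of Ihara \cite{I} and Bass \cite{Ba},
$$
Z_\G(u)^{-1}=(1-u^2)^{\#E-\#V}\det\left((1-u^2)I+H_\G\right),
\qquad H_\G=u^2B-uA,
\eqno(1.1)
$$
where $A=(a_{xy})$ is the adjacency matrix and $B$ is the diagonal matrix of
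degrees. Questions about zeta functions of random graphs thus lead to the
eigenvalue distribution of $H_\G$. Up to a shift and a factor, this matrix is also
known as the Bethe Hessian \cite{SKZ}.

Khorunzhiy studied this distribution for Erd\H os--R\'enyi graphs of growing
average degree \cite{K1} and for long-range percolation graphs of finite average
degree \cite{K2}. The main result of \cite{K2} is the convergence of the averaged
moments to limits given by an explicit recurrence. Its proof, the only one we
know, has three stages. The terms of the trace are encoded by two-color diagrams.
The weight of each diagram is evaluated by separating the bulk, the boundary and
the long edges. Finally, the tree-type walks are enumerated with the help of two
decomposition lemmas.

Another approach to spectra of sparse graphs is based on local weak convergence.
Bordenave and Lelarge \cite{BL} developed it for the resolvents of the adjacency
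matrix and the Laplacian. For the Bethe Hessian, McKenzie \cite[Lemma 3.1]{M}
deduces convergence of moments in probability from local convergence and an
exponential bound on the degrees. To reach the theorem of \cite{K2} in this way,
one would have to prove local convergence for the percolation model, add a uniform
integrability estimate, and then still derive the recurrence.

In this paper we prove the theorem of \cite{K2} in full, by an argument that needs
no enumeration of walks, no local weak convergence and no operator theory. We use
only the fact that a moment is \emph{some} linear combination of subgraph counts,
the same for all graphs. Its coefficients are never computed. We replace the
percolation graph by a random tree with the same limiting counts, and on this tree
the recurrence is obtained by expanding a power of one fraction.

\vskip 0.3cm

Let us describe the model. Let $\phi$ be a continuous even function on $\bR$,
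non-increasing on $[0,\infty)$, such that
$$
0<\phi(t)<1,\qquad \phi_1=\int_\bR\phi(t)\,dt<\infty .
\eqno(1.2)
$$
In \cite{K2}, $\phi$ is assumed to decrease strictly; we do not need this.
For $N=2n+1$ and $R\ge1$, the graph $\G_N^{(R)}$ has vertices $-n,\dots,n$ and no
loops. Its edges $\{x,y\}$ are present independently, with probabilities
$$
p_{xy}=\frac1R\,\phi\left(\frac{x-y}{R}\right),\qquad x\ne y .
\eqno(1.3)
$$
We fix $v\in\bR$, put $u=v/\sqrt{\phi_1}$ throughout, and consider the matrix (1.1)
of this graph,
$$
H_N^{(R)}=\frac{v^2}{\phi_1}\,B_N^{(R)}-\frac{v}{\sqrt{\phi_1}}\,A_N^{(R)},
\eqno(1.4)
$$
in the limit
$$
N\to\infty,\qquad R\to\infty,\qquad R=o(N).
\eqno(1.5)
$$

\section{Moments of the eigenvalue counting function}

Let $\bar\s_{N,R}$ be the expectation of the measure that gives mass $1/N$ to each
eigenvalue of $H_N^{(R)}$. Its moments are
$$
M_k^{(N,R)}=\int_\bR\l^k\,d\bar\s_{N,R}(\l)=\frac1N\,\E\Tr\left(H_N^{(R)}\right)^k .
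\eqno(2.1)
$$
For integers $w,h\ge0$, we define the starred binomial coefficient by
$$
(1-x)^{-w}=\sum_{h\ge0}\binom{w+h-1}{h}^{*}x^h .
\eqno(2.2)
$$
It is the usual one for $w\ge1$ and equals $\d_{h,0}$ for $w=0$, which is the
convention of \cite{K2}. Empty sums are zero.

\vskip 0.2cm
{\bf Theorem 2.1} (Khorunzhiy \cite[Theorem 2.1]{K2}). {\it Let $\phi$ be as in
Section 1 and let $v\in\bR$. For every $k\ge1$, in the limit (1.5),
$$
M_k^{(N,R)}\ \to\ m_k^{(v,\phi_1)}=\sum_{r=1}^k\Th(k,r),
\eqno(2.3)
$$
where $\Th(k,0)=\d_{k,0}$ for $k\ge 0$ and, for $1\le r\le k$,
$$
\begin{aligned}
\Th(k,r)={}&\sum_{g=1}^r\ \sum_{s=r-g}^{k-g}\binom{r-1}{g-1}\Th(s,r-g)
\sum_{w=0}^g\ \sum_{h=0}^{k-s-g-w}\ \sum_{t=0}^{k-s-g-w-h}
\frac{v^{2(g+h)}}{\phi_1^{g+h-1}}\\
&\times\binom gw\binom{w+h-1}{h}^{*}\binom{w+h+t-1}{t}^{*}\,\Th(k-s-g-w-h,t).
\end{aligned}
\eqno(2.4)
$$}

On the right-hand side of (2.4) the first argument of $\Th$ is always less than
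$k$. The recurrence therefore has exactly one solution, and it suffices to exhibit
numbers that satisfy it together with (2.3).

Recurrences of this kind were found for Erd\H os--R\'enyi graphs by counting walks
\cite{BG,KV,KSV}; see \cite{EM,HP} for later work on these moments by means of
Galton--Watson trees and generating functions. The tools we combine are known.
Sorting the terms of a trace by coincidences of indices goes back to Wigner
\cite{W}. Tree counts are used to compare sparse graphs in \cite{BR} and to express
spectral moments in \cite{AHM}. The approximation of spread-out percolation by a
Poisson branching process appears in \cite{BJR}. Lemma 2.3 below is a formal power
series version of the resolvent recursion on trees, given in \cite{BL} for the
adjacency matrix and the Laplacian and in \cite{SKZ} for the Bethe Hessian.
Bordenave and Lelarge used this recursion to recover the resolvent equations of
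\cite{KSV}. Subsection 2.3 is a counterpart of their computation for moments.

\subsection{Subgraph counts and the Poisson tree}

We define $H_\G=u^2B-uA$ for every simple graph $\G$ with finite degrees, finite or
not. Each row has finitely many non-zero entries, so the powers of $H_\G$ are well
defined.

A {\it pattern} is a simple graph $F$ on $\{0,1,\dots,j\}$ in which every vertex
$i\ge1$ has a neighbor $i'<i$. We fix one such $i'$ for each $i$; the $j$ edges
$\{i',i\}$ form a spanning tree of $F$. Given a vertex $o$ of $\G$, let
$\CN(F;\G,o)$ be the number of sequences of distinct vertices
$\xi_0=o,\xi_1,\dots,\xi_j$ such that $\xi_i$ and $\xi_l$ are adjacent in $\G$
whenever $i$ and $l$ are adjacent in $F$.

\vskip 0.2cm
{\bf Lemma 2.1.} {\it For each $k\ge1$ there are finitely many patterns $F$ and
numbers $c_k(F)$, independent of $\G$ and $o$, such that
$$
(H_\G^k)_{oo}=\sum_F c_k(F)\,\CN(F;\G,o).
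\eqno(2.5)
$$}

{\it Proof.} Since $(H_\G)_{xx'}=\sum_y a_{xy}(u^2\d_{x,x'}-u\,\d_{y,x'})$, we have
$$
(H_\G^k)_{oo}=\sum_{x_2,\dots,x_k}\ \sum_{y_1,\dots,y_k}\ \prod_{l=1}^k
a_{x_ly_l}\left(u^2\d_{x_l,x_{l+1}}-u\,\d_{y_l,x_{l+1}}\right),
\qquad x_1=x_{k+1}=o .
$$
Sort the terms according to the partition of the symbols $x_1,y_1,\dots,x_k,y_k$
into classes of equal value, and number the classes $0,\dots,j$ in order of
appearance. The product of the brackets depends only on the partition and on $u$.
We may keep only the partitions with $x_l\ne y_l$ and $x_{l+1}\in\{x_l,y_l\}$ for all
$l$, because the other terms vanish. Join the class of $x_l$ to that of $y_l$ for
each $l$. The resulting simple graph $F$ is a pattern, since every class $i\ge1$
first appears as some $y_l$. As $a_{xy}\in\{0,1\}$, the sum of $\prod_l a_{x_ly_l}$
over the terms with this partition is $\CN(F;\G,o)$. $\Box$

\vskip 0.2cm
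Let $\CT$ be the Galton--Watson tree with Poisson offspring distribution of mean
$\phi_1$. Its root $o$ is joined to the roots $o_1,\dots,o_D$ of the trees
$\CT_1,\dots,\CT_D$. Here $D$ is Poisson with mean $\phi_1$, and $\CT_1,\CT_2,\dots$
are copies of $\CT$, independent of each other and of $D$.

\vskip 0.2cm
{\bf Lemma 2.2.} {\it For every pattern $F$ on $\{0,\dots,j\}$, in the limit (1.5),
$$
\frac1N\sum_{|x|\le n}\E\CN(F;\G_N^{(R)},x)\ \to\ \E\CN(F;\CT,o)=
\begin{cases}\phi_1^{\,j},&\text{if $F$ is a tree},\\ 0,&\text{otherwise.}\end{cases}
\eqno(2.6)
$$}

{\it Proof.} We start with the equality. A graph with a cycle has no copy in $\CT$.
Let $F$ be a tree in which the vertex $0$ has $d$ neighbors. A copy of $F$ rooted at
$o$ consists of rooted copies of its $d$ branches in $d$ distinct trees $\CT_i$,
$i\le D$. Since $\E D(D-1)\cdots(D-d+1)=\phi_1^d$ and the branches have $j-d$ edges in
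total, independence and induction on $j$ give $\phi_1^{\,j}$.

The left-hand side of (2.6) equals
$N^{-1}\sum\prod_{\{i,l\}\in F}p_{\xi_i\xi_l}$, the sum being taken over distinct
$\xi_0,\dots,\xi_j\in\{-n,\dots,n\}$. For real $\eta\ne0$, let $\langle\eta\rangle$ be
the integer obtained by rounding $R\eta$ {\it away from zero}. Each non-zero integer
is the value of $\langle\eta\rangle$ on an interval of length $1/R$. Hence the
substitution $\xi_i=\xi_{i'}+\langle\eta_i\rangle$, $1\le i\le j$, turns the
left-hand side of (2.6) into
$$
\int_{\bR^j}\chi(\eta)\,\pi(\eta)\,\prod_{i=1}^j
\phi\left(\frac{\langle\eta_i\rangle}{R}\right)d\eta .
\eqno(2.7)
$$
Here $\chi(\eta)$ is the proportion of $\xi_0\in\{-n,\dots,n\}$ for which
$\xi_0,\dots,\xi_j$ are distinct and lie in $[-n,n]$. The factor $\pi(\eta)$, which
does not depend on $\xi_0$, is the product of $R^{-1}\phi((\xi_i-\xi_l)/R)$ over the
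edges $\{i,l\}$ of $F$ outside the spanning tree.

Since $|\langle\eta_i\rangle|/R\ge|\eta_i|$, the integrand is at most
$\pi(\eta)\prod_i\phi(\eta_i)$. If $F$ is not a tree, then $\pi\le1/R$ and (2.7) is
at most $\phi_1^{\,j}/R\to0$.

If $F$ is a tree, then $\pi=1$. For fixed $\eta$ we have $(\xi_i-\xi_0)/R\to\tau_i$,
where $\tau_0=0$ and $\tau_i=\tau_{i'}+\eta_i$. The numbers $\tau_i$ are distinct for
$\eta$ outside finitely many hyperplanes. For such $\eta$ the points $\xi_i$ are
eventually distinct and lie within distance $O(R)=o(N)$ of $\xi_0$, so
$\chi(\eta)\to1$. By the continuity of $\phi$ and dominated convergence, (2.7) tends
to $\int\prod_i\phi(\eta_i)\,d\eta=\phi_1^{\,j}$. $\Box$

\vskip 0.2cm
Applying (2.5) to both $\G_N^{(R)}$ and $\CT$, we conclude that $(H_\CT^k)_{oo}$ is
integrable and that, in the limit (1.5),
$$
M_k^{(N,R)}\ \to\ \E(H_\CT^k)_{oo}.
\eqno(2.8)
$$

\subsection{First returns to the root}

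All series in $z$ below are formal, and expectations are taken coefficientwise.
Consider walks $(x_0,\dots,x_l)$ on $\CT$ that at each step either stay in place or
move along an edge. Give such a walk the weight
$z^l\prod_{i=1}^l(H_\CT)_{x_{i-1}x_i}$. Let $X$ be the total weight of the
{\it first-return} walks, those with $l\ge1$, $x_0=x_l=o$ and $x_i\ne o$ for $0<i<l$.
Cutting a closed walk at its visits to $o$, we get
$$
\sum_{k\ge0}(H_\CT^k)_{oo}\,z^k=\sum_{r\ge0}X^r=\frac1{1-X}.
\eqno(2.9)
$$
Let $X_i$ be the series defined in the same way by $H_{\CT_i}$ and the root $o_i$.

\vskip 0.2cm
{\bf Lemma 2.3.} {\it We have
$$
X=Y_1+\dots+Y_D,\qquad\text{where}\quad
Y_i=zu^2\left(1+\frac{z}{1-X_i-zu^2}\right).
\eqno(2.10)
$$}

{\it Proof.} The one-step walk $(o,o)$ has weight $zu^2D$. Every other first-return
walk moves to some $o_i$, makes a closed walk inside $\CT_i$, possibly of length
zero, and moves back to $o$. The two moves give the factor $(-zu)^2$. The restriction
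of $H_\CT$ to $\CT_i$ differs from $H_{\CT_i}$ only by an extra $u^2$ in the diagonal
entry at $o_i$. Among the first-return walks at $o_i$, only $(o_i,o_i)$ uses this
entry, so their total weight becomes $X_i+zu^2$. As in (2.9), the closed walks at
$o_i$ inside $\CT_i$ then have total weight $(1-X_i-zu^2)^{-1}$. $\Box$

\subsection{Derivation of the recurrence}

{\it Proof of Theorem 2.1.} We {\it define} the numbers $\Th(k,r)$ by
$$
\E X^r=\sum_{k\ge0}\Th(k,r)\,z^k,\qquad r\ge0 .
\eqno(2.11)
$$
A closed walk on a tree makes an even number of moves, so $X$, and hence each $Y_i$,
has non-negative coefficients. Sums and expectations may therefore be interchanged,
and (2.9) gives $\Th(k,r)\le\E(H_\CT^k)_{oo}<\infty$. Clearly $\Th(k,0)=\d_{k,0}$, and
$\Th(k,r)=0$ for $r>k$ because $X$ has no constant term. Thus (2.3) follows from (2.8)
and (2.9). It remains to check (2.4).

The series $Y_1,Y_2,\dots$ are independent, identically distributed and independent
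of $D$. For $r\ge1$, symmetry gives
$\E(Y_1+\dots+Y_d)^r=d\,\E[Y_1(Y_1+\dots+Y_d)^{r-1}]$. We average this over $d$ and use
$d\,\P(D=d)=\phi_1\P(D=d-1)$, as in the Chen--Stein identity \cite{C}. The sum
$X'=Y_2+\dots+Y_{D+1}$ is independent of $Y_1$ and distributed as $X$, so
$$
\E X^r=\phi_1\,\E\left[Y_1(Y_1+X')^{r-1}\right]
=\sum_{g=1}^r\binom{r-1}{g-1}\ \E X^{r-g}\cdot\phi_1\E Y_1^g .
\eqno(2.12)
$$
Next we expand $Y_1^g$ by the binomial formula and by (2.2) with $x=zu^2/(1-X_1)$:
$$
\begin{aligned}
Y_1^g&=(zu^2)^g\sum_{w=0}^g\binom gw z^w\,(1-X_1-zu^2)^{-w}\\
&=\sum_{w=0}^g\ \sum_{h\ge0}\binom gw\binom{w+h-1}{h}^{*}
u^{2(g+h)}\,z^{g+w+h}\,(1-X_1)^{-(w+h)} .
\end{aligned}
$$
Applying (2.2) to the last factor and recalling that $u^2=v^2/\phi_1$, we obtain
$$
\phi_1\E Y_1^g=\sum_{w=0}^g\ \sum_{h,t\ge0}\frac{v^{2(g+h)}}{\phi_1^{g+h-1}}
\binom gw\binom{w+h-1}{h}^{*}\binom{w+h+t-1}{t}^{*}z^{g+w+h}\,\E X^t .
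\eqno(2.13)
$$
Substitute (2.13) into (2.12) and compare the coefficients of $z^k$. If $z^s$ is taken
from $\E X^{r-g}$, then $z^{k-s-g-w-h}$ is taken from $\E X^t$, which gives the product
$\Th(s,r-g)\,\Th(k-s-g-w-h,t)$. It can be non-zero only if $s\ge r-g$ and
$t\le k-s-g-w-h$, and these conditions give the ranges of summation in (2.4).
Hence (2.4) holds. $\Box$

\subsection{The limit of large average degree}

The same formulas give the limit $\phi_1\to\infty$ found in \cite{K2}. Fix $v\ne0$.
By (2.4) and induction on $k$, each $\Th(k,r)$ is a polynomial in $v^2$ and
$1/\phi_1$. Hence $\E X^r$ has a coefficientwise limit $\theta_r$, and
$\mu=\sum_{r\ge0}\theta_r$ is the generating series of the limits of
$m_k^{(v,\phi_1)}$, with $m_0^{(v,\phi_1)}=1$. Only the terms with $g=1$ and $h=0$
survive in (2.13), so (2.12) becomes $\theta_r=v^2(z+z^2\mu)\,\theta_{r-1}$. Summation
over $r\ge1$ yields
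$$
\mu=1+v^2z\,\mu+v^2z^2\mu^2 .
\eqno(2.14)
$$
This equation determines the coefficients of $\mu$ one after another. It is the
classical equation for the moment series of the semicircle law with mean $v^2$ and
variance $v^2$.

\section{Convergence of the eigenvalue distribution}

For completeness we deduce the statements of \cite{K2} about measures. We use the
moment convergence theorem \cite[Section 3.3.5]{D}: if for every $k$ the $k$-th
moments of a sequence of probability measures on $\bR$ tend to $m_k$, and
$m_{2l}^{1/(2l)}=O(l)$, then the measures converge weakly to the unique probability
measure with moments $m_k$. The growth condition follows from the bound
$$
m_{2l}^{(v,\phi_1)}\le e^{2\phi_1}\,\kappa^{2l}\,(2l)!\,,\qquad \kappa=(1+|u|)^2,
\eqno(3.1)
$$
proved in Section 4. It also holds for the semicircle law, whose support is compact.
Theorem 2.1 and (2.14) therefore give the following statement.

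\vskip 0.2cm
{\bf Corollary 3.1.} {\it Under the assumptions of Theorem 2.1, $\bar\s_{N,R}$
converges weakly in the limit (1.5) to the unique probability measure
$\s^{(v,\phi_1)}$ with moments $m_k^{(v,\phi_1)}$. If $v\ne0$ is fixed and
$\phi_1\to\infty$, then $\s^{(v,\phi_1)}$ converges weakly to the law with density
$$
\frac1{2\pi v^2}\sqrt{4v^2-(\l-v^2)^2},\qquad |\l-v^2|\le2|v| .
$$}

The logarithm of the determinant in (1.1) involves an unbounded function of the
eigenvalues. Corollary 3.1 thus does not by itself give the convergence of
$N^{-1}\E\log Z_{\G_N^{(R)}}$ conjectured in \cite{K2}, and we do not address that
question.

\section{Appendix: Proof of the moment bound (3.1)}

We compare $H=H_N^{(R)}$ with the degree matrix $B=B_N^{(R)}$, as is done in
\cite[Appendix A]{M}. The inequality $2|f_xf_y|\le f_x^2+f_y^2$ gives $\pm A\le B$ in
the sense of quadratic forms, and so $\pm H\le\kappa B$. By the min-max principle,
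$\Tr e^{\pm H/\kappa}\le\Tr e^{B}$. The monotonicity of $\phi$ implies
$\sum_{y\ne x}p_{xy}\le\phi_1$, whence
$$
\E e^{B_{xx}}=\prod_{y\ne x}\left(1+(e-1)p_{xy}\right)\le e^{2\phi_1}.
$$
It follows that
$$
\frac{M_{2l}^{(N,R)}}{\kappa^{2l}\,(2l)!}\le\frac1N\,\E\Tr\cosh(H/\kappa)\le e^{2\phi_1},
$$
and (3.1) is obtained in the limit (1.5). $\Box$

\end{document}
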